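# A reflection proof of the cone formula for distributionally robust chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of a theorem of Calafiore and El Ghaoui: a single linear chance constraint, imposed on all distributions with a given mean and covariance, is equivalent to a second order cone constraint. One implication is a classical use of the Cauchy–Schwarz inequality. For the other, we take any random vector with the given moments and make it violate the chance constraint by one reflection in the space of random variables. The proof needs no tail inequality, duality or matrix computation, and it covers all risk levels in $(0,1)$ and all covariance matrices, singular or not. The same argument gives the exact safety parameter for data consisting of sufficiently many equally likely scenarios.

## 1 Introduction

We consider a linear inequality $a^Tx+b\le 0$ in the variable $x\in\mathbb{R}^n$, whose data $d\doteq[a^T\ b]^T$ are random, with known mean $\hat d$ and covariance $\Gamma$. Given a risk level $\epsilon\in(0,1)$, and writing $\tilde x\doteq[x^T\ 1]^T$, the distributionally robust chance constraint is

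$$\inf_{d\sim(\hat d,\Gamma)}\text{Prob}\{d^T\tilde x\le 0\}\ge 1-\epsilon. \tag{1.1}$$

Here $d\sim(\hat d,\Gamma)$ means that $d$ has the prescribed moments and is otherwise arbitrary. Calafiore and El Ghaoui ([2], Theorem 3.1) proved that (1.1) is equivalent to

$$\sqrt{\frac{1-\epsilon}{\epsilon}}\,\sqrt{\tilde x^T\Gamma\tilde x}+\hat d^T\tilde x\le 0. \tag{1.2}$$

We take this as the main theorem of [2]: it is the central result on distributional robustness there, and both the treatment of estimated moments and the portfolio application rest on it. Versions of it also appear in [3, 7]; see [6] for a survey.

We know of three routes to the theorem. The proof in [2] quotes the sharp multivariate Chebyshev inequality of Marshall and Olkin [10], which contains most of the difficulty. A second route uses duality for moment problems [3]. The third, and the simplest, reduces the question to one dimension. It combines Cantelli's inequality and its two-point extremal distribution with the projection property of Popescu [12] and Yu, Li, Schuurmans and Szepesvári [14]. This property states that any scalar distribution with the right mean and variance is the distribution of $d^T\tilde x$ for some $d\sim(\hat d,\Gamma)$. It is proved by assembling a suitable vector and checking its covariance.

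The proof given here replaces that construction by a symmetry. The first two moments of $d$ are inner products among the random variables $1,d_1,\dots,d_{n+1}$. They are therefore unchanged by any reflection of the space of random variables that fixes $1$, and one such reflection takes $d^T\tilde x$ to the case of equality in the Cauchy–Schwarz inequality.

The ingredients are not new. Applying Cauchy–Schwarz to an indicator is a classical way to obtain one-sided bounds (see for instance [9]), and its equality case is the usual two-point extremal distribution (see [11]). Exchanging two vectors of equal length by a reflection is Householder's device [4], which Khmaladze [5] used in $L^2$ for goodness-of-fit testing. Orthogonal maps that preserve sample means and covariances are used in data masking [13] and in simulation [8]. Our contribution is to use this symmetry to prove that (1.1) implies (1.2). We are not aware of an earlier proof along these lines.

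Section 2 contains the proof and compares it with the one-dimensional route. Section 3 applies it to scenario models.

### 1.1 Setup and Notation

The point $x$ is fixed throughout, and we set

$$\varphi\doteq d^T\tilde x,\qquad \hat\varphi\doteq\hat d^T\tilde x,\qquad \sigma\doteq\sqrt{\tilde x^T\Gamma\tilde x}.$$

For every $d\sim(\hat d,\Gamma)$, the variable $\varphi$ has mean $\hat\varphi$ and variance $\sigma^2$. The safety parameter

$$\kappa_p\doteq\sqrt{\frac{1-p}{p}},\qquad p\in(0,1],$$

is continuous and decreasing in $p$. If an event $A$ has probability $p$, its indicator $1_A$ has mean $p$ and variance $p(1-p)$.

We denote by $L^2$ the space of square-integrable random variables on a probability space, identified when almost surely equal, with inner product $E\{fg\}$. The *reflection along* $h\in L^2$ is the linear map $R\doteq I-2\Pi$, where $\Pi$ is the orthogonal projection onto the span of $h$. It changes the sign of the component along $h$ and keeps the orthogonal component, so it preserves inner products. The choice $h=0$ is allowed and gives the identity.

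## 2 Chance Constraints Under Known Mean and Covariance

We now state and prove the result of [2] in full.

**Theorem 2.1.** *For any $\hat d\in\mathbb{R}^{n+1}$, $\Gamma\succeq0$, $x\in\mathbb{R}^n$ and $\epsilon\in(0,1)$, the constraint (1.1) holds if and only if*

$$\hat\varphi+\kappa_\epsilon\sigma\le 0.$$

◁

**Proof.** Suppose that (1.1) fails. Then, for some $d\sim(\hat d,\Gamma)$, the event $A\doteq\{\varphi>0\}$ has probability $p>\epsilon$. By the Cauchy–Schwarz inequality,

$$0<E\{\varphi 1_A\}=p\hat\varphi+\text{cov}\{\varphi,1_A\}\le p\hat\varphi+\sigma\sqrt{p(1-p)}=p(\hat\varphi+\kappa_p\sigma). \tag{2.3}$$

Since $\kappa_p\le\kappa_\epsilon$, we obtain $\hat\varphi+\kappa_\epsilon\sigma>0$.

Conversely, suppose that $\hat\varphi+\kappa_\epsilon\sigma>0$, and choose by continuity $p\in(\epsilon,1)$ with $\hat\varphi+\kappa_p\sigma>0$. Take any $d\sim(\hat d,\Gamma)$, for instance a Gaussian one, and any event $A$ of probability $p$, adjoining a coin toss to the probability space if necessary. The variable

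$$\psi\doteq\hat\varphi+\sigma\,\frac{1_A-p}{\sqrt{p(1-p)}} \tag{2.4}$$

has the same mean and variance as $\varphi$, and it equals $\hat\varphi+\kappa_p\sigma>0$ on $A$.

Let $R$ be the reflection along $\varphi-\psi$. Since $E\{\varphi\}=E\{\psi\}$ and $E\{\varphi^2\}=E\{\psi^2\}$, both $1$ and $\varphi+\psi$ are orthogonal to $\varphi-\psi$, so $R$ fixes them. Adding $R(\varphi+\psi)=\varphi+\psi$ to $R(\varphi-\psi)=\psi-\varphi$ gives $R\varphi=\psi$.

Now define $d'_i\doteq Rd_i$, $i=1,\dots,n+1$. As $R$ preserves inner products and fixes $1$,

$$E\{d'_i\}=E\{d_i\},\qquad E\{d'_id'_j\}=E\{d_id_j\},$$

so $d'\sim(\hat d,\Gamma)$. By linearity, $d'^T\tilde x=R\varphi=\psi$, which is positive with probability at least $p>\epsilon$. Hence (1.1) fails. $\square$

**Remark 2.1.** The sharp half-space bound that [2] takes from [10] is here a consequence of the theorem. Indeed, for $\sigma>0$, letting $\epsilon$ range over $(0,1)$ gives

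$$\sup_{d\sim(\hat d,\Gamma)}\text{Prob}\{d^T\tilde x>0\}=\frac{\sigma^2}{\sigma^2+(\min\{\hat\varphi,0\})^2}.$$

The projection property for one linear form is also a by-product. The reflection step used only the mean and variance of $\psi$, and any scalar distribution with these moments can be realized alongside $d$ on a product space. ★

### 2.1 Comparison with the one-dimensional route

To make the simplification precise, we recall the argument based on [12, 14] in the most economical form we know. It has four steps.

1. The case $\sigma=0$ is settled separately.
2. For $\sigma>0$ and $\hat\varphi<0$, Cantelli's bound is derived, usually by applying Markov's inequality to $(\varphi-\hat\varphi+t)^2$ and optimizing over $t$. The condition $\sigma^2/(\sigma^2+\hat\varphi^2)\le\epsilon$ is then rearranged into (1.2).
3. For the converse, a two-point variable $\psi$ is chosen as in (2.4).
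4. This variable is lifted to a vector. One takes $w\sim(0,\Gamma)$ independent of $\psi$, sets
$$u\doteq\Gamma\tilde x/\sigma^2,\qquad d\doteq\hat d+u(\psi-\hat\varphi)+(I-u\tilde x^T)w,$$
and verifies both $d^T\tilde x=\psi$ and the identity
$$\sigma^2uu^T+(I-u\tilde x^T)\Gamma(I-\tilde xu^T)=\Gamma.$$

A variant of the last step factors $\Gamma$, rotates the factor to align it with $\tilde x$, and applies it to a product distribution. This avoids the division by $\sigma^2$, at the price of a factorization and a change of basis.

Our proof keeps step 3. Step 1 disappears, since we never divide by $\sigma$. Step 2 becomes the single line (2.3), which yields the cone constraint directly, whatever the sign of $\hat\varphi$. This part is only a convenient arrangement of a known estimate.

The substantive change is in step 4. No vector has to be designed to match $\Gamma$, and no matrix identity has to be checked, because the reflection preserves all first and second moments at once. The argument does not use the dimension, the rank or a factor of $\Gamma$, nor any independence between $A$ and $d$.

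## 3 Application to Scenario Models

The reflected vector $d'$ is defined on the same probability space as $d$. The proof therefore still applies when this space is prescribed, as it is when the data consist of $N$ equally likely scenarios of which only the mean and covariance are known.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$, let $\Gamma\succeq0$ have rank $v$, and let $N\ge v+1$ be an integer such that $k\doteq\lfloor N\epsilon\rfloor+1<N$. Then*

$$\text{Prob}\{d^T\tilde x\le0\}\ge1-\epsilon$$

*holds for every $d\sim(\hat d,\Gamma)$ defined on a space of $N$ equally likely points if and only if*

$$\hat\varphi+\sqrt{\frac{N-k}{k}}\;\sigma\le0. \tag{3.5}$$

◁

**Proof.** The coefficient in (3.5) is $\kappa_{k/N}$. On the given space, a violation probability $p>\epsilon$ must satisfy $p\ge k/N$, and then (2.3) shows that (3.5) fails.

Conversely, suppose that (3.5) fails. The zero-mean random variables form a space of dimension $N-1\ge v$, so we can choose $v$ orthonormal ones and collect them in a vector $z$. Writing $\Gamma=\Gamma_f\Gamma_f^T$, where $\Gamma_f$ has $v$ columns, we obtain $d\doteq\hat d+\Gamma_fz\sim(\hat d,\Gamma)$ on the given space (with $d=\hat d$ if $v=0$). Let $A$ consist of $k$ points. The reflection in the proof of Theorem 2.1, with $p=k/N\in(\epsilon,1)$, gives $d'\sim(\hat d,\Gamma)$ on the same space with $d'^T\tilde x>0$ on $A$. $\square$

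**Remark 3.1.** For $\epsilon=0.05$, $N=20$ and $v\le19$, the exact safety parameter is $3$, whereas arbitrary distributions require $\sqrt{19}\approx4.36$. The scalar form of Theorem 3.1 is the classical sharp bound on an order statistic in terms of the sample mean and standard deviation; see [1]. The reflection shows that this bound stays sharp when the whole mean vector and covariance matrix are prescribed. ★

## 4 Conclusions

We proved the equivalence of (1.1) and (1.2) with one application of the Cauchy–Schwarz inequality and one reflection (Theorem 2.1). The inequality bounds the mean of $d^T\tilde x$ on the violation event, and the reflection attains this bound on any event of probability in $(0,1)$ without changing the mean or covariance of $d$. The same two steps give the exact constraint for $N$ equally likely scenarios, provided that $N>\operatorname{rank}\Gamma$ and $N>\lfloor N\epsilon\rfloor+1$ (Theorem 3.1).
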